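# Smooth Feedbacks and Individual Controls in Mean-Field Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two ways of steering a deterministic population with compact support: giving each agent its own control, and applying one feedback that is regular in space. The dynamics are locally Lipschitz with linear growth and the control set is compact and convex, but the system may be non-local, nonlinear in the control and underactuated. We prove that, from any initial measure without atoms, smooth feedbacks track every $N$-agent trajectory in the Wasserstein distance, with a stability constant that depends neither on $N$ nor on the controls. For continuous costs, the $N$-agent values then converge to the value of the mean-field problem with Lipschitz controls. A single atom on which the control acts makes this false for some cost.

For initial measures with a density, and under a rank-two condition on the dynamics, one smooth feedback can even deliver to the agents any prescribed individual controls, up to an arbitrarily small $L^1$ error. For nontrivial analytic control-affine systems without interaction, we characterize this property by a Lie bracket condition.

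**Keywords:** Mean-Field Optimal Control, Continuity Equations, Lipschitz Feedbacks, Infimum Gaps.

## 1. Introduction

A controlled population of $N$ identical agents that interact through their distribution is modelled by

$$\dot x_i(t)=f\big(t,\mu_N(t),x_i(t),u_i(t)\big),\qquad \mu_N(t):=\frac1N\sum_{i=1}^N\delta_{x_i(t)}. \tag{1}$$

Consensus and flocking models have this form. When $N$ is large, one replaces (1) by the continuity equation

$$\partial_t\mu(t)+\nabla\cdot\big(f(t,\mu(t),\cdot,u(t,\cdot))\,\mu(t)\big)=0,\qquad \mu(0)=\mu^0. \tag{2}$$

This changes the nature of the controls. In (1), neighbouring agents may receive unrelated instructions, whereas in (2) they all read the same feedback $u(t,x)$.

Two theories have grown around (2). In the first, the Lipschitz constant of the feedback is bounded a priori (Fornasier and Solombrino, 2014; Bonnet and Frankowska, 2021). The equation is then well posed, and its controls can be applied to finitely many agents. In the second, feedbacks are merely Borel (Fornasier et al., 2019; Jimenez et al., 2020; Cavagnari et al., 2022). Under suitable convexity assumptions this gives the limit of the discrete optimal control problems, but a feedback no longer determines its trajectory.

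Bonnet and Rossi (2021a) consider feedbacks that are Lipschitz with no prescribed constant. They study $\dot x=u\in[-1,1]$ with the cost

$$\frac12\int_0^T\!\!\int u^2\,d\mu(t)\,dt-\frac1{2\lambda}\mathrm{Var}(\mu(T)). \tag{3}$$

For $\mu^0$ uniform on $[-1,1]$, they find a minimizer when $\lambda<0$ or $\lambda>T$, and none when $0<\lambda\le T$. Their guiding principle is that a Lipschitz minimizer exists exactly when the discrete optimal controls are Lipschitz uniformly in $N$. Bonnet and Rossi (2021b) obtain such uniform bounds from a coercivity condition.

A principle of this kind presupposes that the Lipschitz problem is the limit of the discrete ones, which is not automatic. Start (3) from $\mu^0=\delta_0$, with $0<\lambda<T$. A Lipschitz feedback cannot create any variance, so the value is $0$. Yet sending half of the agents each way costs $T/2-T^2/(2\lambda)<0$. A gap between Lipschitz and less regular controls was also observed by Cecchin et al. (2024, Corollary 6.9). In this article, we show that atoms are the only possible cause of such a gap.

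We work under the following hypotheses, where $W_1$ is the 1-Wasserstein distance.

**(H)** The control set $U\subset\mathbb R^{d'}$ is compact and convex, and $|f(t,\mu,x,u)|\le C_0(1+|x|+\int|y|\,d\mu)$. For every closed ball $B\subset\mathbb R^d$, the restriction of $f$ to $[0,T]\times\mathcal P(B)\times B\times U$ is continuous, and Lipschitz in $(\mu,x,u)$ uniformly in $t$. The costs $\ell$ and $\varphi$ are continuous on this set and on $\mathcal P(B)$, respectively.

All initial data lie in a fixed closed ball $B_0$, so that all trajectories stay in a closed ball $B$. We fix $M>0$ bounding both $|f|$ and its Lipschitz constant there. Products carry the sum of the distances. The two problems are the following.

> **$(\mathcal P_N)$** Given the initial positions, minimize
> $$\mathcal C_N:=\frac1N\sum_{i=1}^N\int_0^T\ell(t,\mu_N(t),x_i(t),u_i(t))\,dt+\varphi(\mu_N(T))$$
> along (1), over measurable controls $u_i:[0,T]\to U$. The infimum is denoted by $V_N$.

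> **$(\mathcal P_\infty)$** Given $\mu^0$, minimize
> $$\mathcal C_\infty:=\int_0^T\!\!\int\ell(t,\mu(t),x,u(t,x))\,d\mu(t)(x)\,dt+\varphi(\mu(T))$$
> along (2), over feedbacks $u:[0,T]\times\mathbb R^d\to U$ that are measurable in $t$ and Lipschitz in $x$ uniformly in $t$. The infimum is denoted by $V$.

A *smooth feedback* is an element of $C^\infty([0,T]\times\mathbb R^d,U)$. A *process* is a random trajectory-control pair $(x(\cdot),a(\cdot))$ such that $\dot x=f(t,\mu(t),x,a)$, where $\mu(t)$ is the law of $x(t)$. Its *occupation measure* $\Pi$ is the law of $(t,x(t),a(t))$ for $t$ uniform on $[0,T]$, and its cost is $\mathbb E\int_0^T\ell\,dt+\varphi(\mu(T))$.

Solutions of (1) are processes, with a uniformly distributed index. So are weak solutions of (2) with bounded support and Borel feedback, by the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). We write $\overline V$ for the infimum of the cost over processes starting from $\mu^0$. The value for Borel feedbacks thus lies between $\overline V$ and $V$. Finally, we set $\mathfrak m:=\max_x\mu^0(\{x\})$.

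**Theorem 1 (Main result).** *Assume (H). Consider any solution of (1), with occupation measure $\Pi_N$, and set*

$$\Delta:=W_1(\mu^0,\mu_N(0))+(N-1)\,\mathfrak m .$$

*For every $\varepsilon>0$, there is a smooth feedback for which the solution of (2) satisfies*

$$W_1(\mu(t),\mu_N(t))\le e^{2Mt}\Delta+\varepsilon\quad\text{for all }t\in[0,T],$$

$$W_1(\Pi,\Pi_N)\le(e^{2MT}+\operatorname{diam}U)\,\Delta+\varepsilon .$$

When $\mathfrak m=0$, this is Dobrushin's estimate with a constant that does not involve the controls. No controllability is assumed, and $\mu^0$ may be singular, as it is for monokinetic data in flocking models.

**Theorem 2.** *Assume (H), and let $\mu_N(0)\to\mu^0$ weakly.*

*(a) If $\mu^0$ has no atoms, then $V=\overline V=\lim_N V_N$.*

*(b) Suppose in addition that $f$ is affine and $\ell$ is convex in $u$. Then $(\mathcal P_\infty)$ has a minimizer if and only if the problems $(\mathcal P_N)$ admit controls of cost $V_N+o(1)$ such that*

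$$|u_i(t)-u_j(t)|\le\Lambda\,|x_i(t)-x_j(t)|$$

*for all $i,j$ and almost every $t$, with $\Lambda$ independent of $N$.*

*(c) If $\ell$ and $\varphi$ are Lipschitz in all their variables, then $0\le V-\overline V\le C\,\mathfrak m^{1/(q+1)}$ for every $\mu^0\in\mathcal P(B_0)$, where $q:=\max(d,3)$.*

*(d) If $\mu^0$ has an atom $z$ at which $f(0,\mu^0,z,\cdot)$ is not constant, then $V>\overline V=\lim_N V_N$ for some Lipschitz cost.*

Item (b) is a general form of the principle of Bonnet and Rossi. The term $o(1)$ cannot be dropped, see Remark 1.

These results treat the agents as interchangeable. One may ask more, namely that the feedback give *each* agent a control chosen for it in advance. On the line this is impossible in general, because flows preserve order. We say that **(R)** holds at $x_0$ if one of the following is true.

- **(R1)** The set $f(0,\mu^0,x_0,U)$ is not contained in an affine line.
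- **(R2)** Near $x_0$, there are $C^1$ functions $\pi_1,\pi_2$ with independent gradients such that $\nabla\pi_1(x)\cdot f(t,\mu,x,u)=\pi_2(x)$ for all $(t,\mu,u)$, and $\nabla\pi_2(x_0)\cdot f(0,\mu^0,x_0,\cdot)$ is not constant.

Condition (R2) covers second-order models with a single controlled acceleration, such as Cucker–Smale dynamics on the line.

**Theorem 3.** *Assume (H), and let $\mu^0$ be absolutely continuous.*

*(a) Suppose that (R) holds $\mu^0$-almost everywhere. Then, for every Borel map $\alpha:[0,T]\times\mathbb R^d\to U$ and every $\varepsilon>0$, there is a smooth feedback $u$ whose flow $X$ satisfies*

$$\int\!\!\int_0^T|u(t,X_t(x))-\alpha(t,x)|\,dt\,d\mu^0(x)<\varepsilon. \tag{4}$$

*(b) Let $f=v(x)+\sum_k u_kb_k(x)$ with real-analytic vector fields, the $b_k$ not all identically zero, and let $U$ have nonempty interior. Then the conclusion of (a) holds if and only if the vectors $b_k,[v,b_k]$ span a space of dimension at least two at some point.*

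The closest earlier results are the following. Non-atomicity is used by Cavagnari et al. (2022) to compare open-loop and relaxed formulations. Regular fields can be produced by mollifying a weak solution (Ambrosio et al., 2008, Chapter 8), but this changes the initial measure. Near-optimal smooth feedbacks are known for non-degenerate diffusions (Pradhan and Yüksel, 2024), and for classes of deterministic problems without interaction (Kunisch and Vásquez-Varas, 2023). Duprez et al. (2019) approximately steer densities with localized Lipschitz controls that act in all directions and have no prescribed bound. Theorem 3 is a constrained and underactuated counterpart of the approximation theorems of Shnirelman (1994) and Brenier and Gangbo (2003).

Our proofs borrow the idea of following a guide from Krasovskii and Subbotin (1988), and that of concentrating mass before moving it from Duprez et al. (2019).

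The article is organized as follows. Section 2 collects preliminary tools. We prove Theorem 1 in Section 3, Theorem 2 in Section 4 and Theorem 3 in Section 5, and conclude in Section 6.

## 2. Continuity equations and mixed feedbacks

The space $(\mathcal P(B),W_1)$ is compact, and $W_1$ metrizes weak convergence on it. By Grönwall's lemma, two processes on the same probability space satisfy

$$\mathbb E|x(t)-x'(t)|\le e^{2Mt}\Big(\mathbb E|x(0)-x'(0)|+M\,\mathbb E\int_0^T|a-a'|\,ds\Big). \tag{5}$$

For a Lipschitz feedback, (2) has a unique solution $\mu(t)=(X_t)_\#\mu^0$, whose flow $X_t$ is bi-Lipschitz on $B_0$. In particular, the masses of the atoms are preserved. The solution and its cost are continuous in $\mu^0$, uniformly over feedbacks with a given Lipschitz constant (Dobrushin, 1979; Bonnet and Frankowska, 2021).

We recall a form of Lyapunov's convexity theorem.

**Proposition 4 (Dvoretzky et al., 1951).** *Let $\rho$ be a finite measure without atoms, and let $\chi_1,\dots,\chi_N\ge0$ be measurable with sum $1$. Given finitely many integrable functions $g_k$, there is a measurable partition $(E_i)$ such that $\int_{E_i}g_k\,d\rho=\int\chi_ig_k\,d\rho$ for all $i,k$.*

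**Definition 1.** A *mixed feedback* is a map $p:[0,T]\times\mathbb R^d\to\mathcal P(A)$, where $A\subset U$ is finite, that is measurable in $t$ and Lipschitz in $x$ uniformly in $t$. Functions of the control are extended to $\mathcal P(A)$ by linearity.

The facts above also hold for mixed feedbacks, and a finite concatenation of mixed feedbacks is again one. The next lemma is a feedback version of classical chattering.

**Lemma 5.** *Let $p$ be a mixed feedback with flow $X$. There are smooth feedbacks $u^n$ whose flows $X^n$ converge to $X$ uniformly on $[0,T]\times B_0$, and such that*

$$\int_0^t g\big(s,X^n_s(x),u^n(s,X^n_s(x))\big)\,ds\longrightarrow\int_0^t g\big(s,X_s(x),p(s,X_s(x))\big)\,ds$$

*for every continuous $g$, every $t\in[0,T]$ and every $x\in B_0$.*

*Proof.* Write $A=\{a_1,\dots,a_J\}$. Extend $p$ by a constant outside $[0,T]$ and mollify it at scale $n^{-1/2}$. The resulting maps $p^n$ keep the Lipschitz bound in $x$, and satisfy $|\partial_tp^n|=O(\sqrt n)$ and $\int_0^T\sup_B|p^n-p|\,dt\to0$.

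Put $P_j:=p^n_1+\dots+p^n_j$, and let $\rho_n$ be a nonnegative 1-periodic mollifier of width $1/n$. Then

$$u^n(t,x):=\sum_j a_j\int_{P_{j-1}(t,x)}^{P_j(t,x)}\rho_n(nt-s)\,ds$$

is smooth and $U$-valued.

Along any $M$-Lipschitz curve $\gamma$, the vector $p^n$ varies by $O(n^{-1/2})$ during a period of length $1/n$. So $u^n$ equals $a_j$ during a fraction $p_j^n+O(n^{-1/2})$ of that period. It follows that

$$\int_0^t\big[G(s,u^n(s,\gamma(s)))-G(s,p(s,\gamma(s)))\big]\,ds\to0, \tag{6}$$

uniformly in $t$, in $\gamma$, and in $G$ ranging over a bounded equicontinuous family.

Take $\gamma(s)=X^n_s(x)$ and $G(s,u)=f(s,(X^n_s)_\#\mu^0,X_s^n(x),u)$. Then $X^n$ solves the integral equation of $X$ up to a uniform $o(1)$ error. Grönwall's lemma for that equation gives $X^n\to X$, and a second use of (6) gives the last claim. $\square$

## 3. Tracking the solutions of the discrete system

Let $(y_i,a_i)_{i\le N}$ be the trajectories and controls to be tracked. By (5), we may assume that the $a_i$ are right-continuous step functions. Put $\beta:=(N-1)\mathfrak m$. For a mixed feedback $p$ with solution $\mu(\cdot)$, define

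$$D(t):=W_1(\mu(t),\mu_N(t)),\qquad E(t):=W_1\Big(\mu(t)\otimes p(t,\cdot),\ \frac1N\sum_i\delta_{(y_i(t),a_i(t))}\Big),$$

where $\mu(t)\otimes p(t,\cdot)$ is the joint law of position and control. The function $D$ is $2M$-Lipschitz, and $E$ is bounded.

We build the feedback by successive steps. Their lengths could shrink to zero while the mass concentrates. We therefore work near a *limit* of reachable states, which may have large atoms even when $\mathfrak m=0$.

### 3.1 One step

**Lemma 6.** *Let $t_0<T$, and let $\mu^n$ be states reached from $\mu^0$ at time $t_0$ by mixed feedbacks. Suppose that $\mu^n\to\bar\mu$, and put $\bar D:=W_1(\bar\mu,\mu_N(t_0))$. Let $\eta>0$. For every small enough $h>0$, and then every large enough $n$, the $n$-th feedback can be continued on $[t_0,t_0+h]$ so that*

$$D(t_0+h)\le\bar D+2Mh(\bar D+\beta)+\eta h,$$

$$E(t)\le\bar D+\beta\operatorname{diam}U+\eta\quad\text{on }[t_0,t_0+h].$$

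*Proof.* We take $h$ so small that the $a_i$ are constant on $[t_0,t_0+h]$. Let $\eta'>0$ be a parameter, chosen before $h$.

*Step 1: labelling the mass.* An optimal plan gives a decomposition $\bar\mu=\sum_i\bar\mu_i$, where each $\bar\mu_i$ has mass $1/N$ and

$$\sum_i\int|x-y_i(t_0)|\,d\bar\mu_i=\bar D. \tag{7}$$

We call $i$ the label of $\bar\mu_i$. Let $\rho$ be the atomless part of $\bar\mu$. By Proposition 4, applied to the functions $1$ and $|\cdot-y_i(t_0)|$, we may assume that the atomless part of $\bar\mu_i$ is $\rho|_{E_i}$ for a Borel partition $(E_i)$.

Choose atoms $z_1,\dots,z_P$ of $\bar\mu$ and compact sets $K_i\subset E_i\setminus\{z_1,\dots,z_P\}$ such that

$$\sum_i\rho(K_i)+\sum_k\bar\mu(\{z_k\})\ge1-\eta'.$$

The matrix $m_{ki}:=\bar\mu_i(\{z_k\})$ minimizes the transport cost among nonnegative matrices with the same row and column sums. We replace it by a minimizing vertex of this polytope. This preserves (7) and leaves at most $P+N-1$ nonzero entries.

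Thus $\bar\mu$ is the sum of the pieces $\rho|_{K_i}$, the atoms $z_k$, and labelled remainders of total mass at most $\eta'$. Carry these pieces along an optimal plan from $\bar\mu$ to $\mu^n$. This decomposes $\mu^n$ into pieces of the same masses, each converging to the piece it comes from. The piece coming from $z_k$ is denoted by $\zeta^n_k$. The others keep their labels.

*Step 2: cutting near the atoms.* For each $k$, group the labels $i$ with $m_{ki}>0$ according to the value of $f(t_0,\bar\mu,z_k,a_i)$. Group $g$ then has a velocity $w_{kg}$, a mass $\theta_{kg}:=\sum_{i\in g}m_{ki}$, and a mixed control

$$p_{kg}:=\theta_{kg}^{-1}\sum_{i\in g}m_{ki}\delta_{a_i},\qquad\text{with}\qquad f(t_0,\bar\mu,z_k,p_{kg})=w_{kg}.$$

By Fubini's theorem, almost every unit vector $e$ satisfies

$$(\mu^n\otimes\mu^n)\{(x,x'):x\ne x',\ e\cdot x=e\cdot x'\}=0\quad\text{for all }n.$$

The restriction of $\mu^n$ to any hyperplane orthogonal to such an $e$ is a multiple of a Dirac mass, so it has mass at most $\mathfrak m$. Fix such an $e$ for which, in addition, the numbers $e\cdot w_{kg}$ are distinct for each $k$. Number the groups so that these numbers increase, and choose speeds $s_{kg}$ with

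$$e\cdot w_{kg}<s_{kg}<e\cdot w_{k,g+1}. \tag{8}$$

Cut $\zeta_k^n$ at quantiles of $e\cdot x$ into consecutive parts $\zeta^n_{kg}$ of masses $\theta_{kg}$. The part $\zeta^n_{kg}$ is carried by a slab $\{c^n_{k,g-1}\le e\cdot x\le c^n_{kg}\}$, the outermost bounds being infinite. Each finite bound defines a moving *wall*

$$e\cdot x=c^n_{kg}+s_{kg}(t-t_0).$$

The walls attached to $z_k$ stay ordered. By Step 1, there are at most $N-1$ walls in total.

For $i\in g$, give the label $i$ to the fraction $m_{ki}/\theta_{kg}$ of $\zeta^n_{kg}$, independently of position. We have now written $\mu^n=\sum_i\mu_i^n$, where $\mu^n_i$ has mass $1/N$ and converges to $\bar\mu_i$.

*Step 3: the feedback.* Let $\omega(h)$ be the supremum of $|f(t,\mu,x,a)-f(t_0,\bar\mu,z_k,a)|$ over all $k$ and $a$, with $|t-t_0|\le h$, $W_1(\mu,\bar\mu)\le2Mh$ and $|x-z_k|\le2Mh$. It tends to $0$ with $h$.

Take $h$ so small that $\omega(h)$ is less than all the gaps in (8), and that the closed $2Mh$-neighbourhoods of the $K_i$ and $z_k$ are pairwise disjoint. These conditions do not involve $n$. Take $n$ so large that $W_1(\mu^n,\bar\mu)\le Mh$. Choose $\delta_n>0$ such that the $\mu^n$-mass within distance $\delta_n$ of the walls at time $t_0$ is at most $\beta+1/n$. Prescribe:

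- $p=\delta_{a_i}$ within distance $2Mh$ of $K_i$;
- $p=p_{kg}$ at the points within distance $2Mh$ of $z_k$ that lie between the walls bounding group $g$, at distance at least $\delta_n$ from them.

These are finitely many disjoint compact subsets of $[t_0,t_0+h]\times\mathbb R^d$. A partition of unity extends $p$ to a mixed feedback.

Call *good* the part of the piece coming from $K_i$ that starts within $Mh$ of $K_i$. Also call good the part of $\zeta^n_{kg}$ that starts within $Mh$ of $z_k$ and farther than $\delta_n$ from the walls. The remaining mass is at most $\beta+2\eta'$ for large $n$.

Good agents of the first kind use $a_i$ throughout the step. A good agent of $\zeta^n_{kg}$ has velocity within $\omega(h)$ of $w_{kg}$ while it stays in its region. By (8), it moves away from its walls, so it uses $p_{kg}$ throughout the step.

*Step 4: estimates.* Let $X_t$ be the flow from time $t_0$. For an agent with label $i$, the quantity $|\dot X_t-f(t,\mu(t),X_t,a_i)|$ is at most $2\omega(h)$ if the agent is good, and at most $2M$ otherwise. The function

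$$Q(t):=\sum_i\int|X_t(x)-y_i(t)|\,d\mu_i^n(x)$$

satisfies $D\le Q$, and hence

$$\dot Q\le2MQ+2\omega(h)+2M(\beta+2\eta').$$

Moreover, $Q\le Q(t_0)+2Mh$, and $Q(t_0)\to\bar D$ as $n\to\infty$ by (7). This gives the first estimate, on choosing $\eta'$ small, then $h$ small, then $n$ large.

On each good part, $p(t,X_t(x))$ is exactly the conditional law of the control $a_i$ attached to the label, given the position. On the remaining mass, replacing one by the other costs at most $\operatorname{diam}U$ per unit mass. Therefore $E\le Q+(\beta+2\eta')\operatorname{diam}U$, which gives the second estimate. $\square$

### 3.2 Continuation up to the final time

*Proof of Theorem 1.* Let $r$ solve $\dot r=2M(r+\beta)+\varepsilon$ with $r(0)=D(0)$. It is increasing and convex, and $r(t)\le e^{2Mt}\Delta+O(\varepsilon)$. Put $\kappa:=r(T)+\beta\operatorname{diam}U+\varepsilon$.

Call $s\in[0,T]$ *attainable* if some mixed feedback on $[0,s]$ satisfies

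$$D(s)\le r(s),\qquad D\le r+\varepsilon\ \text{ on }[0,s],\qquad\int_0^sE\,dt\le\kappa s. \tag{9}$$

The time $0$ is attainable. Let $t_0$ be the supremum of the attainable times, and take attainable $s_n\to t_0$. Continue the corresponding feedbacks by a constant control up to $t_0$. Along a subsequence, the states at time $t_0$ converge to some $\bar\mu$, and $\bar D\le r(t_0)$.

Suppose that $t_0<T$, and apply Lemma 6 with $\eta=\varepsilon/2$ and $4Mh\le\varepsilon$. For large $n$, we check (9) at $s=t_0+h$.

- By convexity, $D(t_0+h)\le r(t_0)+h\dot r(t_0)\le r(t_0+h)$.
- On $[s_n,t_0+h]$, we have $D\le r(s_n)+2M(h+t_0-s_n)\le r+\varepsilon$.
- Finally, $\int_0^{t_0+h}E\,dt\le\kappa s_n+o(1)+(\kappa-\varepsilon/2)h\le\kappa(t_0+h)$.

Thus $t_0+h$ is attainable, a contradiction.

Hence $t_0=T$, and the continued feedbacks satisfy (9) with $s=T$, up to $o(1)$. Since $W_1(\Pi,\Pi_N)\le T^{-1}\int_0^TE\,dt$, one of them satisfies both estimates of the theorem with $O(\varepsilon)$ in place of $\varepsilon$. Lemma 5 replaces it by a smooth feedback, and $\varepsilon$ was arbitrary. $\square$

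## 4. The limit of $(\mathcal P_N)$

The cost of a process is a continuous function of $(\mu(\cdot),\Pi)$. These pairs range in a compact set, because the curves $\mu(\cdot)$ are $M$-Lipschitz. Theorem 1 therefore gives, for every solution of (1),

$$V\le\mathcal C_N+\varpi\big(W_1(\mu^0,\mu_N(0))+(N-1)\mathfrak m\big). \tag{10}$$

Here $\varpi$ is a bounded continuous modulus independent of $N$, and $\varpi(s)\le Cs$ for Lipschitz costs.

*Proof of Theorem 2.* We start with **(a)** and **(c)**. Applying a fixed Lipschitz feedback to the $N$ agents shows that $\limsup V_N\le V$. If $\mathfrak m=0$, then (10) gives $V\le\liminf V_N$.

Clearly $\overline V\le V$. Conversely, take a process starting from $\mu^0$, with laws $\mu(t)$, and independent copies $(x_i,a_i)_{i\le N}$ of it. Their empirical measures $\nu_N(t)$ satisfy

$$\mathbb E\,W_1(\nu_N(t),\mu(t))\le CN^{-1/q},$$

with $C$ depending only on $B$ (Fournier and Guillin, 2015, Theorem 1).

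Let $(y_i)$ solve (1) with the same initial points and controls. Then $Q:=\frac1N\sum_i|y_i-x_i|$ satisfies $Q(0)=0$ and $\dot Q\le2MQ+MW_1(\nu_N,\mu)$, so that $\mathbb E\,Q(t)\le CN^{-1/q}$. The expected cost of $(y_i,a_i)$ thus converges to the cost of the process, at rate $N^{-1/q}$ for Lipschitz costs.

Now take expectations in (10). For $\mathfrak m=0$, this gives $V\le\overline V$. For Lipschitz costs, it gives $V\le\overline V+C(N^{-1/q}+N\mathfrak m)$, and (c) follows with $N=\lceil\mathfrak m^{-q/(q+1)}\rceil$.

We next prove **(b)**. A minimizer of $(\mathcal P_\infty)$, applied to the $N$ agents, yields uniformly Lipschitz controls of cost $V+o(1)$. By (a), this equals $V_N+o(1)$.

The converse follows the compactness argument of Fornasier and Solombrino (2014). Extend the discrete controls componentwise by McShane's formula, and project onto $U$. This gives feedbacks $u^N$ with a common Lipschitz constant. By (a) and the uniform continuity of the cost in the initial measure, they form a minimizing sequence for $(\mathcal P_\infty)$.

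Along a subsequence, $u^N(\cdot,x)$ converges weakly in $L^2(0,T)$ for every $x$ to $u(\cdot,x)$, where $u$ is an admissible feedback. By the Arzelà–Ascoli theorem, we may also assume that the flows $X^N$ associated with $\mu^0$ converge uniformly to some $X$. Approximating $t\mapsto X_t(x)$ by step functions shows that $u^N(\cdot,X^N_\cdot(x))$ converges weakly to $u(\cdot,X_\cdot(x))$. Since $f$ is affine in the control, $X$ is the flow of $u$. Convexity of $\ell$ and Fatou's lemma show that $u$ is a minimizer.

We finally prove **(d)**. Let $m:=\mu^0(\{z\})$, and choose $a,a'\in U$ giving different initial velocities at $z$. Consider the process in which half of this atom uses $a'$ and all other mass uses $a$. Denote its laws by $\nu(t)$, and take $\ell:=W_1(\mu,\nu(t))$ and $\varphi:=0$.

Then $\overline V=0$. Give $a'$ to the $\lfloor Nm/2\rfloor$ agents nearest to $z$, and $a$ to the others. The joint law of initial position and control converges to that of the process, so $V_N\to0$ by (5).

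The functional $I(\mu):=(\mu\otimes\mu)\{x=x'\}$ is upper semicontinuous and is preserved by Lipschitz feedbacks. Their solutions therefore stay in the closed set $\mathcal K:=\{I\ge I(\mu^0)\}$.

For small $t>0$, the two halves of the atom are at different points. The half using $a'$ can only meet an atom that started within $2Mt$ of $z$, and such an atom has mass $m'<m/2$. The mass using $a$ is moved by an injective flow. Hence

$$I(\nu(t))\le I(\mu^0)-m^2/2+mm'<I(\mu^0),$$

and $V\ge\int_0^T\operatorname{dist}(\nu(t),\mathcal K)\,dt>0$. $\square$

**Remark 1.** Exactly optimal controls cannot be required in (b). Take (3) with $0<\lambda\le T$ and a symmetric initial measure that does not charge $0$. We have $-\mathrm{Var}(\mu)\ge-\int x^2d\mu$, with equality for centred measures. For an agent starting at $x\ne0$, the only minimizer of $\frac12\int u^2dt-x(T)^2/(2\lambda)$ is $u\equiv\operatorname{sign}x$. This choice keeps the population centred, so it is the optimal one.

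If $\mu^0$ is uniform on $\{\frac12\le|x|\le1\}$, a Lipschitz feedback realizes it. Yet for symmetric approximations of $\mu^0$ containing two agents at $\pm1/N$, the Lipschitz constants of the optimal controls tend to infinity.

## 5. Realizing individual controls

To prove Theorem 3, we divide the population into classes, each of which should follow one control. Each class is first concentrated on a set so thin that it sweeps almost no volume when it moves. The classes can then pass through one another. Throughout this section, $a^\circ\in U$ is a fixed control value.

### 5.1 Concentration on thin sets

**Lemma 7.** *Let (R) hold at $x_0\in B_0$. There are an open neighbourhood $O$ of $x_0$ and a time $\tau_0>0$ with the following property.*

*Let $S\subset B_0$ be compact, let $\tau_1\le\tau_0$, and let $O'\subset O$ be an open set containing the closed $M\tau_1$-neighbourhood of $S$. Let $\eta>0$. Any mixed feedback given up to a time $t'<\tau_1$ can be continued on an arbitrarily short interval $[t',t'']$, with value $\delta_{a^\circ}$ outside $O'$, so that the following holds. Apart from mass at most $\eta$, the agents issued from $S$ lie at time $t''$ in $n$ sets of diameter at most $\rho\le1$, where $n\rho^{d-1}\le\eta$.*

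*Proof.* In case (R1), pick three controls with affinely independent velocities at $(0,\mu^0,x_0)$, and let $\pi$ be the orthogonal projection onto the plane parallel to the triangle they form. In case (R2), let $\pi=(\pi_1,\pi_2)$, and pick two controls giving different values of $\nabla\pi_2\cdot f$.

Mixing these controls gives constants $c$ and $b>0$ and an affine family of mixed controls $p(w)$, indexed by $w\in[-b,b]^2$ and $w\in[-b,b]$ respectively. Under $p(w)$, the variable $z=\pi(x)$ satisfies

$$\text{(R1): }\ \dot z=c+w+e,\qquad\qquad\text{(R2): }\ \dot z_1=z_2,\quad\dot z_2=c+w+e,$$

where the error $e$ vanishes at $(0,\mu^0,x_0)$. Since $W_1(\mu(t),\mu^0)\le Mt$ for every feedback, we can choose $O$ and $\tau_0$ such that $|e|_\infty\le b/2$ for $x\in O$ and $t\le\tau_0$. We also arrange that $\pi$ consists of the first two coordinates of a bi-Lipschitz chart on the bounded set $O$.

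We use feedbacks $\chi\,p(w(t,x))+(1-\chi)\delta_{a^\circ}$. Here $\chi$ is a fixed cutoff, supported in $O'$ and equal to $1$ on the $M\tau_1$-neighbourhood of $S$.

*A scalar device.* Suppose that a Lipschitz scalar quantity $y(t,x)$ satisfies $\dot y=k(t)(w+e)$ along the agents on some time interval, with $k\ge0$. Put $r:=b\int k\,dt$, assumed positive, and let $0<\gamma<1/4$. Choose an odd, 1-periodic Lipschitz function $\sigma$ with $|\sigma|\le1$ and $\sigma=1$ on $[\gamma,\frac12-\gamma]$. Set

$$w:=-b\,\sigma(y/r-\theta).$$

By averaging over $\theta\in[0,1]$, we can choose $\theta$ so that initially $\operatorname{dist}(y/r-\theta,\mathbb Z)<\frac12-\gamma$, apart from mass at most $2\gamma$. For the other agents, this distance decreases at rate at least $bk(t)/(2r)$ whenever it exceeds $\gamma$. They therefore end with $y$ within $\gamma r$ of the grid $r(\mathbb Z+\theta)$.

We now count time from $t'$ and fix a small $\tau>0$. The constants below may depend on $\tau$, and $s>0$ is a parameter tending to $0$.

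*The case (R1).* Apply the device on $[0,\tau]$ to both components of $z-ct$, with $\gamma=s$. Apart from mass $O(s)$, the variable $z$ ends in $O(1)$ squares of side $O(s)$.

*The case (R2).* On $[0,\tau]$, apply the device with $\gamma=s^2$ to

$$y:=z_1+(\tau-t)z_2+\tfrac c2(\tau-t)^2,\qquad\text{for which}\qquad\dot y=(\tau-t)(w+e).$$

Then $z_1(\tau)$ lies in $O(1)$ intervals of length $O(s^2)$. On $[\tau,\tau+s]$, apply it to $z_2-ct$ with $\gamma=s$. Then $z_2(\tau+s)$ lies in $O(1/s)$ intervals of length $O(s^2)$. Since $\dot z_2$ is bounded,

$$z_1(\tau+s)=z_1(\tau)+s\,z_2(\tau+s)+O(s^2).$$

Apart from mass $O(s)$, the variable $z$ thus ends in $O(1/s)$ squares of side $O(s^2)$.

In both cases, we obtain squares of a common side $l$ whose sides sum to $O(s)$. The preimage in $O$ of each square is covered by $O(l^{2-d})$ sets of diameter $O(l)$. Hence $n\rho^{d-1}=O(s)$, and it suffices to take $s$ small. $\square$

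### 5.2 The general case

*Proof of Theorem 3(a).* Step functions are dense in the separable space $L^1(0,T;U)$. By inner regularity, there are therefore disjoint compact sets $S_1,\dots,S_J$, of total mass at least $1-\varepsilon$, such that for each $j$:

- $S_j$ lies in one of the neighbourhoods given by Lemma 7;
- the density of $\mu^0$ is bounded on $S_j$;
- some step function $a_j$ satisfies $\|\alpha(\cdot,x)-a_j\|_{L^1}\le\varepsilon$ for all $x\in S_j$.

The agents issued from $S_j$ form class $j$. Choose $\tau_1\le\varepsilon$ and pairwise disjoint open sets $O'_j$ as in Lemma 7. Let $\eta>0$. The constants $C$ below do not depend on $\eta$.

*Concentration.* Apply Lemma 7 to the classes in turn, on consecutive intervals $[t_{j-1},t_j]$ with $t_0=0$. This produces numbers $n_j,\rho_j$ with $n_j\rho_j^{d-1}\le\eta$. Each duration is chosen after the preceding radii, so we can ensure that

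$$t_J\le\tau_1,\qquad M(t_J-t_j)\le\rho_j\quad\text{for all }j. \tag{11}$$

Class $j$ uses the constant control $a^\circ$ before $t_{j-1}$. At time $t_J$, apart from mass at most $\eta$, it consists of at most $n_j$ clusters of diameter at most $3\rho_j$.

*Motion.* To each cluster of class $j$, attach a *guide* $\xi$. It starts at time $t_J$ from the position of one agent of the cluster, and solves

$$\dot\xi=f(t,\mu(t),\xi,a_j(t)). \tag{12}$$

Put $R_j:=3e^{MT}\rho_j$. Let $\chi_j(t,x)\in[0,1]$ be a Lipschitz function of the distance from $x$ to the guides of class $j$, equal to $1$ up to distance $R_j$ and to $0$ beyond $2R_j$. On $[t_J,T]$, give priority to the lower classes by setting

$$p:=\sum_j\chi_j\prod_{k<j}(1-\chi_k)\,\delta_{a_j(t)}+\prod_k(1-\chi_k)\,\delta_{a^\circ}.$$

The coupled system for the flow and the guides is Lipschitz, so it has a unique solution by Picard iteration. Along this solution, $p$ is a mixed feedback.

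For $x\in S_j$, let $\gamma_x$ be the solution of (12) with $\gamma_x(t_J)=X_{t_J}(x)$. If the agent belongs to a cluster, $\gamma_x$ stays within $R_j$ of its guide. Suppose that $\gamma_x$ also stays farther than $2R_k$ from all guides of each class $k<j$. Then $p(t,\gamma_x(t))=\delta_{a_j(t)}$. By uniqueness, $\gamma_x$ is the true trajectory, and the agent receives exactly $a_j$ on $[t_J,T]$.

*Encounters.* Fix $k<j$, a guide $\xi$ of class $k$, and a grid of mesh $\rho_k$ in $[t_J,T]$. If $\gamma_x$ comes within $2R_k$ of $\xi$, then $|\gamma_x(t)-\xi(t)|\le C\rho_k$ at one of the at most $C/\rho_k$ grid times.

For a given grid time $t$, the points $x\in S_j$ with this property form a set of diameter at most $C\rho_k$. Indeed, follow two of them backwards. On $[t_J,t]$ they solve the same Lipschitz equation, and the same is true on $[0,t_{j-1}]$. On $[t_{j-1},t_J]$, each moves by at most $\rho_k$, by (11).

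This set thus has mass at most $C\rho_k^d$. Summing over grid times, guides and classes bounds the mass of the agents having an encounter by

$$C\sum_kn_k\rho_k^{d-1}\le C\eta.$$

Apart from mass $\varepsilon+C\eta$, every agent therefore receives the control of its class on $[\tau_1,T]$. Take $\eta$ small, and apply Lemma 5 with $g=|u-a_j|$ on each interval where $a_j$ is constant. By dominated convergence, we obtain (4) with $O(\varepsilon)$ in place of $\varepsilon$. $\square$

### 5.3 The analytic case

*Proof of Theorem 3(b).* We may assume that $b_1\not\equiv0$. Recall that a nonzero analytic function vanishes only on a null set.

Suppose that the rank condition holds. If two of the $b_k$ are independent somewhere, then (R1) holds almost everywhere. Otherwise, $b_k=g_kb_1$ on $\{b_1\ne0\}$, and $[v,b_k]$ is a combination of $b_1$ and $[v,b_1]$ there. These two vectors are thus independent somewhere, hence almost everywhere.

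Near a point where they are independent, the flow-box theorem gives a function $\pi_1$ with $b_1\cdot\nabla\pi_1\equiv0$ and $[v,b_1]\cdot\nabla\pi_1\ne0$. Then $\pi_2:=v\cdot\nabla\pi_1$ satisfies

$$b_1\cdot\nabla\pi_2=-[v,b_1]\cdot\nabla\pi_1\ne0,$$

and (R2) holds. In both cases, part (a) applies.

Suppose now that the rank condition fails. Take $x_0\in\operatorname{supp}\mu^0$ with $b_1(x_0)\ne0$, and local coordinates $(x_1,x')$ in which $b_1=\partial_1$. All the $b_k$ and $[v,b_1]$ are parallel to $\partial_1$, so $x'$ obeys an equation involving neither $x_1$ nor the control. While they remain in the chart, agents with the same initial $x'$ therefore keep their order in $x_1$ under every smooth feedback.

Choose $a^+,a^-\in U$ such that the first component of the velocity at $x_0$ is larger for $a^+$. Fix a small $h>0$, and then a small neighbourhood $O$ of $x_0$. All trajectories from $O$ stay in the chart up to time $h$, and at that time those using $a^+$ are strictly ahead of those using $a^-$.

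The conditional measures of $\mu^0|_O$ on the lines $\{x'=\text{const}\}$ have no atoms. Hence, for some rational $c$, a set of lines of positive measure carries mass on both sides of $\{x_1=c\}$. Let $\alpha=a^+$ on $O\cap\{x_1<c\}$, and $\alpha=a^-$ elsewhere.

If (4) held for every $\varepsilon$, then by (5) a sequence of smooth flows would converge at time $h$, for $\mu^0$-almost every agent, to the position prescribed by $\alpha$. This would reverse the order of two agents on one line, a contradiction. $\square$

### 5.4 Reachable sets

**Corollary 8.** *Assume (H), with $f$ independent of $\mu$. Let $\mathcal R(x)$ be the closure of the set that one agent can reach from $x$ at time $T$.*

*(a) Let $\mu^0$ have no atoms. A measure $\mu^1$ is a limit of final states of smooth feedbacks if and only if some coupling of $\mu^0$ and $\mu^1$ is carried by the graph of $\mathcal R$.*

*(b) Under the assumptions of Theorem 3(a), every Borel selection of $\mathcal R$ is a limit in $L^1(\mu^0)$ of time-$T$ flows of smooth feedbacks.*

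*Proof.* By Grönwall's lemma, the graph of $\mathcal R$ over $B_0$ is compact. This gives necessity in (a). Conversely, approximate the coupling by empirical measures on the graph, steer each initial point to within $1/N$ of its partner, and apply Theorem 1.

For (b), fix a dense sequence of controls. Let $\alpha(\cdot,x)$ be the first one that steers $x$ to within $\varepsilon$ of the selected point, and apply Theorem 3(a) and (5). $\square$

## 6. Conclusions

Under (H), restricting a mean-field problem to Lipschitz feedbacks does not change its value when the initial measure has no atoms. In that case, for every $\varepsilon>0$, a single Lipschitz feedback is $\varepsilon$-optimal for all sufficiently large populations approximating $\mu^0$. The blow-up of Lipschitz constants found by Bonnet and Rossi then reflects a loss of attainment, with no gap between the values. For densities, and under (R), a smooth feedback can moreover approximate the individual controls themselves.

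Our proofs give no useful bound on the Lipschitz constant needed for a given accuracy, and we do not claim that the exponent in Theorem 2(c) is sharp. State constraints and exact terminal constraints are not covered.
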